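\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\opt}{{\sf opt}}
\newcommand{\cost}{{\sf cost}}
\newcommand{\bend}{{\sf bend}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximation Bounds for Deleting Agents\\ in the Super-Stable Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When preferences contain ties, a super-stable matching can fail to exist,
and we may want to restore existence by deleting as few agents as possible.
Kamiyama solved this problem in polynomial time when deletions are confined to one side.
We study its approximability when any of the $n$ agents may be deleted.
We prove that approximating the minimum within any constant factor is NP-hard, even if
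every list has length at most three and ties have size two and occur on one side only.
For the same instances and every $\varepsilon>0$, the ratio $(\log n)^{1/2-\varepsilon}$ is
unattainable in quasi-polynomial time unless NP has quasi-polynomial-time algorithms.
On the other hand, we give a deterministic quasi-polynomial-time $n^{\varepsilon}$-approximation
algorithm, which also works in non-bipartite graphs.
\end{abstract}

\section{Introduction}

In the stable matching problem of Gale and Shapley~\cite{GS62} with ties,
a matching is super-stable if every pair outside it contains an agent
who strictly prefers the current partner.
Some instances have no such matching.
Existence can be decided in polynomial time, both in bipartite
graphs~\cite{Irving94,Manlove99} and in general graphs~\cite{IM02}.
Kamiyama~\cite{Kamiyama24} proposed to repair an instance by deleting agents.
He proved that an optimal repair on one side can be found in polynomial time, and that
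the problem with a separate budget for each side is NP-complete.

This paper asks how close to an optimal repair we can get when both sides are available
and the total number of deleted agents is minimized.
If every agent is indifferent among all its neighbors, then we must delete vertices
until the maximum degree is at most one.
This special case is NP-hard in bipartite graphs~\cite{Yannakakis81}, but it has a
$2$-approximation algorithm~\cite{TZ11}.
Deletion problems for strict preferences were studied in \cite{Tan90,BBHN21,BCK22}.
Menon and Larson~\cite{ML18} considered a deletion problem for super-stability with complete lists.
They state a $2$-approximation for the case where ties occur on one side and only at the ends of the
lists; we return to this statement at the end of Section~\ref{section:hardness}.

We prove the following results, where $n$ is the number of agents and $\varepsilon>0$ is any constant.
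The main result is that every constant ratio is NP-hard to achieve, and that the ratio
$(\log n)^{1/2-\varepsilon}$ cannot be achieved in quasi-polynomial time unless NP has
quasi-polynomial-time algorithms (see Section~\ref{section:hardness}).
This holds for bipartite instances with lists of length at most three and
ties of size two on one side.
In particular, Kamiyama's problem with two budgets stays NP-hard when both budgets may be exceeded by
any constant factor.
As a counterpart, we achieve the ratio $n^{\varepsilon}$ in quasi-polynomial time, and a
polylogarithmic ratio in time $2^{O(n^{\varepsilon})}$, in all graphs (see Section~\ref{section:algorithm}).
Thus, the NP-hardness cannot be extended to a polynomial ratio unless NP has
quasi-polynomial-time algorithms.
We do not close the gap between the two bounds, and we do not know whether the ratio
$n^{\varepsilon}$ is achievable in polynomial time.

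Both proofs pass through networks of comparators.
The connection between such networks and stable matchings, and the use of their
nonexpansiveness, are due to Subramanian~\cite{Subramanian94}, Mayr and Subramanian~\cite{MS92},
and Feder~\cite{Feder92}.
Our reduction places $T$ linearity tests, in the spirit of \cite{BLR93}, at different positions on one line.
The costs of failed tests add up to $\Omega(T)$, whereas the costs of a satisfying assignment
cancel down to $O(\sqrt{T})$.
Our algorithm rounds a Sherali--Adams relaxation~\cite{SA90}.
It alternates the correlation rounding of \cite{BRS11,RT12} with a step that makes correlations
local, based on a variant of the tribes function~\cite{BL85}.

\section{Preliminaries}

We write $[z]$ for $\{1,\dots,z\}$.
An instance consists of a simple graph $G=(V,E)$ with $n\ge 2$ vertices, called \emph{agents}, and
a complete transitive relation $\succsim_v$ on $E(v)\cup\{\emptyset\}$ for each $v\in V$.
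Here $E(v)$ is the set of edges incident to $v$, and $\emptyset$ is strictly worse than all of them.
When $G$ is bipartite, the agents on its two sides are called \emph{doctors} and \emph{hospitals}.

For a matching $\mu$, let $\mu(v)$ be the edge of $\mu$ at $v$, or $\emptyset$ if there is none.
An edge $e=\{u,v\}\notin\mu$ \emph{blocks} $\mu$ if $e\succsim_u\mu(u)$ and $e\succsim_v\mu(v)$.
A matching that no edge blocks is \emph{super-stable}.
Following \cite{Kamiyama24}, we call $X\subseteq V$ \emph{feasible} if $G-X$ has a super-stable matching.
Our problem is the following.
\begin{description}
\item[Minimum Deletion.]
Find a feasible set of minimum size. This size is denoted by $\opt(G)$.
\end{description}

We use an auxiliary problem on a finite set $W$ of Boolean variables.
A \emph{literal} is a variable, a negated variable, or one of the constants $0,1$.
A \emph{comparator system} consists of \emph{implications} $a\le b$ and \emph{gates} $(a,b;a',b')$,
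where $a,b,a',b'$ are literals and every implication and gate contains a variable.
The first two positions of a gate are its \emph{inputs}, and the last two are its \emph{outputs}.
We require the following condition.
\begin{description}
\item[(F)]
Every variable, negated or not, occupies at most as many input positions as output positions.
\end{description}
An assignment is \emph{admissible} if it satisfies all the implications.
It \emph{satisfies} a gate if $a'=a\vee b$ and $b'=a\wedge b$, and it \emph{violates} the gate otherwise.
Its \emph{cost} is the number of violated gates.

\section{Approximation Algorithm}
\label{section:algorithm}

In this section, $G$ need not be bipartite.
We first translate Minimum Deletion into a comparator system.

\begin{lemma}\label{lemma:encode}
We can construct in polynomial time a comparator system with $|V|+4|E|$ variables
that has an admissible assignment of cost $\opt(G)$.
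From any admissible assignment of cost $k$, we can compute in polynomial time
a feasible set of size at most $3k$.
\end{lemma}
\begin{proof}
For each $v$, order $E(v)\cup\{\emptyset\}$ from best to worst, breaking ties arbitrarily.
Let $f_v$ be the first element, and let $e^+$ denote the successor of $e$ in this order.
The variables are $x_{v,f}$ for $f\in E(v)\cup\{\emptyset\}$ and $y_{v,e}$ for $e\in E(v)$.
The implications are $x_{v,e^+}\le x_{v,e}$, and $x_{v,f}\le y_{v,e}$ whenever $e\succsim_v f$.
The gates of $v$ are its \emph{start gate} $(1,0;x_{v,f_v},0)$ and
\[
g_{v,e}:=(x_{v,e},\neg y_{u,e};\ y_{v,e},x_{v,e^+})\qquad (e=\{u,v\}\in E(v)).
\]
Every variable is an output once and an input at most once, so (F) holds.

Let $\mu$ be a super-stable matching in $G-X$.
Set $x_{v,f}=1$ exactly when $v\notin X$ and $f$ is not after $\mu(v)$.
For $e\in\mu$, set both $y$-variables of $e$ to $1$.
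Every other edge $e=\{u,v\}$ has an end $u$ that is deleted or strictly prefers $\mu(u)$ to $e$.
Choose one such end, and set $y_{u,e}=0$ and $y_{v,e}=1$.
All the implications hold.
For $e\in\mu$, both gates of $e$ have the values $(1,0;1,0)$.
For $e\notin\mu$, the gate $g_{u,e}$ has the values $(0,0;0,0)$, and $g_{v,e}$ is satisfied because
$x_{v,e}=x_{v,e^+}$.
Thus, exactly the start gates of the agents in $X$ are violated.

Conversely, take an admissible assignment.
Let $k_v$ be the number of violated gates of $v$, and call $v$ \emph{bad} if $k_v>0$.
Call an edge \emph{held} if both its $y$-variables are $1$.
If $g_{v,e}$ is satisfied, then $e$ is held if and only if $x_{v,e}=1$ and $x_{v,e^+}=0$.
Since the values $x_{v,\cdot}$ are non-increasing, at most $1+k_v$ held edges meet $v$.
Let $X$ consist of the bad agents and their neighbors along held edges.
Then $|X|\le 3k$.
An agent that is not bad meets at most one held edge.
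Hence the held edges meeting $V\setminus X$ form a matching $\mu$ in $G-X$.
Every $v\notin X$ has $x_{v,f_v}=1$, and therefore $x_{v,\mu(v)}=1$.
If an edge $e=\{u,v\}$ of $G-X$ satisfies $e\succsim_u\mu(u)$ and $e\succsim_v\mu(v)$, then the
implications show that $e$ is held, so $e\in\mu$.
Thus, $\mu$ is super-stable.
\end{proof}

Fix a comparator system that has an admissible assignment, and let $N:=|W|\ge2$.
A \emph{local distribution} $\nu$ of \emph{degree} $\Delta\ge4$ specifies a probability distribution
of $\theta\in\{0,1\}^S$ for every $S\subseteq W$ with $|S|\le\Delta$.
These distributions must have consistent marginals, and every implication must hold with probability one.
We write $\nu(\cdot)$ for the probability of an event on at most $\Delta$ variables.
For a gate $g=(a,b;a',b')$, define
\[
\gamma_g:=\nu(g\text{ is violated}),\qquad
\kappa_g:=\nu(a>b)\,\nu(a<b),\qquad
\cost(\nu):=\sum_g\gamma_g .
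\]
Minimizing $\cost(\nu)$ is a linear program of size $N^{O(\Delta)}$.
Its value is at most the minimum cost of an admissible assignment.
The next lemma is the only place where the algorithm uses (F).

\begin{lemma}\label{lemma:crossing}
$\sum_g\kappa_g\le\cost(\nu)$.
\end{lemma}
\begin{proof}
For a literal $a$, let $\psi(a):=2\nu(a=1)\nu(a=0)$.
This is the probability that two independent samples disagree on $a$.
Take two independent samples of the variables of $g=(a,b;a',b')$.
They \emph{cross} if $a>b$ in one and $a<b$ in the other, which has probability $2\kappa_g$.
Suppose that both satisfy $g$.
Then the Hamming distance between their outputs is at most that between their inputs, and it is
smaller by two if they cross.
In all cases the output distance is at most two, and crossing samples have input distance two.
Taking expectations, we obtain
\[
\psi(a')+\psi(b')\le\psi(a)+\psi(b)-4\kappa_g+4\gamma_g .
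\]
The function $\psi$ is non-negative, invariant under negation, and zero on constants.
Summing over the gates and using (F) proves the lemma.
\end{proof}

Call an ordered pair $(j,k)\in W^2$, possibly with $j=k$, \emph{correlated} if
$|{\rm Cov}_{\nu}(\theta_j,\theta_k)|\ge1/25$.
Let $\Phi(\nu)$ be the number of correlated pairs.
Let $w=O(\log N)$ be the least integer with $300N^3(0.9)^w\le1/32$, and define $L:=500w^2$.
The following lemma divides $\Phi$ by a factor $R$ of our choice, while the loss $L$ in the cost
does not depend on $R$.

\begin{lemma}\label{lemma:round}
Let $R\ge2$ be an integer, let $r:=800w^2R$, and let $\alpha>0$ be rational.
From a rational local distribution $\nu$ of degree $\Delta\ge r+4$, we can compute a local
distribution $\nu'$ of degree $\Delta-r$ such that
\[
\alpha\,\cost(\nu')+\Phi(\nu')\le\alpha L\,\cost(\nu)+\frac{\Phi(\nu)}{R}+\frac1{16}.
\]
The running time is polynomial in $N^{\Delta}$ and the input length.
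If the probabilities of $\nu$ have a common denominator $Q$, then those of $\nu'$ have
one that is at most $Q^{wN}$.
\end{lemma}

We postpone the proof to Section~\ref{section:proof}.
Algorithm~\ref{alg:main} applies this lemma $t$ times.

\begin{algorithm}[h]
Define $R:=\lceil(4N^2)^{1/t}\rceil$ and $r:=800w^2R$.\\
Find a local distribution $\nu_0$ of degree $tr+4$ with minimum cost.\\
Define $c:=\max\{\cost(\nu_0),\,(2L)^{-t}/16\}$ and $\alpha_s:=N^2/(c(RL)^s)$ for $s=0,\dots,t$.\\
For $s=1,\dots,t$, obtain $\nu_s$ from $\nu_{s-1}$ by Lemma~\ref{lemma:round} with $\alpha=\alpha_s$.\\
Give each variable its more likely value under $\nu_t$, and output this assignment.
\caption{Rounding with a parameter $t$}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{theorem:algorithm}
There is a constant $C$ such that, for every positive integer $t$, Minimum Deletion in general graphs
has a deterministic $(C\log^2n)^t$-approximation algorithm with running time
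$\exp(O(t\,n^{4/t}\log^3n))$.
In particular, for every constant $\varepsilon>0$, we can achieve
\begin{itemize}
\item the ratio $n^{\varepsilon}$ in time $\exp((\log n)^{O(1+1/\varepsilon)})$, and
\item the ratio $(\log n)^{O(1+1/\varepsilon)}$ in time $2^{O(n^{\varepsilon})}$.
\end{itemize}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} on the system of Lemma~\ref{lemma:encode}, for which $N\le2n^2$.
Define $Z_s:=\alpha_s\cost(\nu_s)+\Phi(\nu_s)$.
Then $Z_0\le2N^2$ and $Z_s\le Z_{s-1}/R+1/16$.
Since $R\ge2$ and $R^t\ge4N^2$, we have $Z_t\le1/2+1/8<1$.
Thus, $\Phi(\nu_t)=0$.
Since $R^t\le2^t\cdot4N^2$, we also have $\cost(\nu_t)\le1/\alpha_t\le4(2L)^tc$.

As $\Phi(\nu_t)=0$, every variable has variance less than $1/25$.
So it differs from its output value with probability less than $2/25$.
On any four variables, a sample of $\nu_t$ therefore equals the output with probability more than $1/2$.
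It follows that the output is admissible, and that its cost is at most
\[
2\,\cost(\nu_t)\le\max\{8(2L)^t\,\opt(G),\,1/2\}.
\]
The cost is an integer, so Lemma~\ref{lemma:encode} gives a feasible set of size at most $24(2L)^t\opt(G)$.

Each application of Lemma~\ref{lemma:round} multiplies the length of the common denominator by at most $wN$.
Hence the total time is $N^{O(tr)}$, which is the claimed bound.
For the last two statements, solve instances of bounded size exactly, and otherwise take
$t=\lfloor\varepsilon\log n/(3\log\log n)\rfloor$ and $t=\lceil5/\varepsilon\rceil$, respectively.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:round}}
\label{section:proof}

By negating and renaming variables, we may assume that $W=[N]$ and that
$p_j:=\nu(\theta_j=1)$ satisfies $p_1\ge\dots\ge p_N\ge1/2$.

For a set $S$ of at most $\Delta-1$ variables, consider the following experiment.
It has $N$ independent \emph{rows}.
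Row $i$ consists of $w$ independent samples of the variables in $S$, each drawn from $\nu$
conditioned on $\theta_i=1$.
For $j\in S$, let $T_i(j)$ be the common value of $\theta_j$ in row $i$ if all its samples agree on
$\theta_j$, and let $T_i(j):=*$ otherwise.
Define
\[
\tau(j):=\min\{i\mid T_i(j)\ne*\},\qquad U_j:=T_{\tau(j)}(j).
\]
Since $T_j(j)=1$, we have $\tau(j)\le j$.
The experiments for different sets $S$ are consistent.
Let
\[
\pi_{ij}:=\nu(\theta_j=1\mid\theta_i=1),\qquad
q_{ij}:=\Pr[T_i(j)\ne*]=\pi_{ij}^w+(1-\pi_{ij})^w\ge2^{1-w}.
\]

\begin{claim}\label{claim:cost}
$U$ satisfies every implication, and its expected cost is at most $L\,\cost(\nu)$.
\end{claim}
\begin{proof}
Let $S$ be the set of variables of an implication or a gate, and call the rows $\tau(j)$, $j\in S$, \emph{deciding}.
The value $U(a)$ of a literal $a$ over $S$ is given by the first deciding row whose samples agree on $a$.
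Suppose that $a\le b$ in all samples of the deciding rows.
Then $U(a)\le U(b)$.
Otherwise, the row giving $U(a)=1$ has $b=1$ throughout, and the row giving $U(b)=0$ has $a=0$
throughout, so each of them comes strictly after the other.
In particular, $U$ satisfies the implications.

Now consider a gate $g=(a,b;a',b')$.
If all samples of the deciding rows satisfy $g$ and have $a\ge b$, then they satisfy
$a'=a\ge b=b'$, and so does $U$.
The case $a\le b$ is symmetric.
Thus, $U$ violates $g$ only if the deciding rows contain a sample violating $g$, or contain both a
sample with $a>b$ and a sample with $a<b$.

Let $A,A'$ be disjoint events on $S$, and let $j\in S$.
A given sample lies in $A$ with probability at most $2\nu(A)$.
Furthermore, $\pi^m+(1-\pi)^m\le2(\pi^{m+1}+(1-\pi)^{m+1})$ for $\pi\in[0,1]$ and $m\ge1$.
Choosing the one or two special samples, and requiring the others to agree on $\theta_j$, gives
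\begin{align*}
\Pr[T_i(j)\ne*\text{ and row $i$ meets }A]&\le4w\,\nu(A)\,q_{ij},\\
\Pr[T_i(j)\ne*\text{ and row $i$ meets both $A$ and }A']&\le16w^2\nu(A)\nu(A')\,q_{ij}.
\end{align*}
Since $\sum_i\Pr[\tau(j)\ge i]\,q_{ij}=1$, row $\tau(j)$ meets $A$ with probability at most
$4w\nu(A)$, and it meets both events with probability at most $16w^2\nu(A)\nu(A')$.
The first bound also holds conditionally on any outcome of the rows $1,\dots,i$ with $\tau(j)>i$.
Hence, for $j\ne k$, the probability that $\tau(j)<\tau(k)$, row $\tau(j)$ meets $A$, and row
$\tau(k)$ meets $A'$ is at most $16w^2\nu(A)\nu(A')$.
There are at most $4$ variables and $12$ ordered pairs, so
\[
\Pr[U\text{ violates }g]\le16w\gamma_g+(4+2\cdot12)\cdot16w^2\kappa_g .
\]
The claim follows from Lemma~\ref{lemma:crossing}, because $16w+448w^2\le L$.
\end{proof}

Next we show that each row matters only for a set of mutually correlated variables.
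If $p_j>0.6$, then let $J(j):=\emptyset$.
Otherwise, let
\[
J(j):=\Big\{i\le j\ \Big|\ \pi_{ij}\notin(0.1,0.9),\ \sum_{i'<i}q_{i'j}\le w\Big\}.
\]
Then $\sum_{i\in J(j)}q_{ij}\le w+1$.
Let $\widetilde U_j$ be the first value other than $*$ among $T_i(j)$, $i\in J(j)$, and let
$\widetilde U_j:=1$ if there is none.
Define $W_i:=\{j\mid i\in J(j)\}$.

\begin{claim}\label{claim:local}
We have $\Pr[U_j\ne\widetilde U_j]\le3N(0.9)^w$ for every $j$.
For every $i$, all pairs in $W_i\times W_i$ are correlated under $\nu$.
\end{claim}
\begin{proof}
If $p_j>0.6$, then $1-\pi_{ij}\le(1-p_j)/p_i\le2/3$ for all $i\le j$.
Thus, $\Pr[U_j=0]\le N(2/3)^w$.
If $p_j\le0.6$, then $U_j\ne\widetilde U_j$ requires $\tau(j)\notin J(j)$.
The two conditions defining $J(j)$ fail for $i=\tau(j)$ with probability at most
$2N(0.9)^w$ and $e^{-w}$, respectively.

Let $j,k\in W_i$.
Choose literals $a$ of $\theta_j$ and $b$ of $\theta_k$ that each hold with probability at least $0.9$
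given $\theta_i=1$.
Then $\nu(a=b=1)\ge0.8p_i\ge0.4$, whereas $\nu(a=1)\nu(b=1)\le0.36$.
\end{proof}

We now apply correlation rounding~\cite{BRS11,RT12} to each row independently.
If $W_i\ne\emptyset$, then choose $m\in\{0,\dots,r-1\}$ and $k_1,\dots,k_m\in W_i$ uniformly and independently.
Draw the values $T_i(k_1),\dots,T_i(k_m)$ from their joint distribution, and condition $T_i$ on them.
Keeping the rows independent, we obtain a new distribution of $U$ on every set of at most $\Delta-r$ variables.
Conditioning only shrinks supports, so this is a local distribution $\nu'$.

Below, $\Ex$ refers to these random choices.
Let $\eta_j$ be the probability that $U_j\ne\widetilde U_j$ after conditioning.
Let $I_i(j,k)$ be the mutual information, in nats, between $T_i(j)$ and $T_i(k)$ after conditioning.
Averaging over the choices restores the original experiment.
Hence
\begin{equation}\label{eq:average}
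\Ex\,\cost(\nu')\le L\,\cost(\nu),\qquad \Ex\,\eta_j\le3N(0.9)^w .
\end{equation}

\begin{claim}\label{claim:information}
$\displaystyle \Ex\sum_i\sum_{j,k\in W_i}I_i(j,k)\le2w^2\,\Phi(\nu)/r$.
\end{claim}
\begin{proof}
Fix $j\in W_i$ and write $q=q_{ij}$.
The entropy of $T_i(j)$ is at most $q\ln(2e/q)\le q(1+w\ln2)\le wq$.
Apply the chain rule to the mutual information between $T_i(j)$ and $(T_i(k_1),\dots,T_i(k_r))$, and
average over independent uniform $k_1,\dots,k_r\in W_i$.
This involves at most $r+1\le\Delta-1$ variables, and it gives
\[
\Ex\sum_{k\in W_i}I_i(j,k)\le|W_i|\,wq_{ij}/r .
\]
By Claim~\ref{claim:local}, $|W_i|$ is at most the number of correlated pairs with first entry $j$.
Summing over $i\in J(j)$ and then over $j$ gives the bound $w(w+1)\Phi(\nu)/r$.
\end{proof}

Suppose that $(j,k)$ is correlated under $\nu'$.
Replacing $U_j,U_k$ by $\widetilde U_j,\widetilde U_k$ changes the covariance by at most $\eta_j+\eta_k$.
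So either $\eta_j+\eta_k\ge1/50$ or $|{\rm Cov}(\widetilde U_j,\widetilde U_k)|\ge1/50$.
By Pinsker's inequality, the mutual information of two bits is at least eight times their squared covariance.
In the second case, that of $\widetilde U_j$ and $\widetilde U_k$ therefore exceeds $1/400$.
By data processing and the independence of the rows, it is at most $\sum_{i\in J(j)\cap J(k)}I_i(j,k)$.
Consequently,
\[
\alpha\,\cost(\nu')+\Phi(\nu')\le
Y:=\alpha\,\cost(\nu')+100N\sum_j\eta_j+400\sum_i\sum_{j,k\in W_i}I_i(j,k).
\]
By \eqref{eq:average} and Claim~\ref{claim:information},
$\Ex\,Y\le\alpha L\,\cost(\nu)+\Phi(\nu)/R+1/32$.

It remains to make the choices deterministically.
Each row has at most $r(3N)^r$ possible choices, and we fix the rows one at a time by the method of
conditional expectations.
The first two terms of $Y$ are affine in the distribution of each row.
So their conditional expectations are obtained by leaving the remaining rows unconditioned.
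The third term is a sum of terms that each depend on one row.
On any set $S$, all the required distributions are computed by processing the samples and then the rows
in order, with a table of size $2^{O(|S|)}$.
We evaluate the logarithms accurately enough that the total loss is at most $1/32$.
Finally, each conditioned row has a common denominator that is at most $Q^w$.
This proves Lemma~\ref{lemma:round}.

\section{Hardness of Approximation}
\label{section:hardness}

Call an instance \emph{restricted} if $G$ is bipartite with maximum degree at most three,
the hospitals have strict preferences, and every tie of a doctor has size two.
Call a comparator system \emph{plain} if it has no negated variable, its gates contain no constant,
and (F) holds with equality for every variable.
We first show that restricted instances can simulate plain systems.

\begin{lemma}\label{lemma:simulate}
From a plain system with $K$ gates, we can construct in polynomial time a restricted instance $G$
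with the following properties.
\begin{description}
\item[(S1)] If there is an admissible assignment of cost $k$, then $\opt(G)\le4k$.
\item[(S2)] If $\opt(G)\le K/2$, then there is an admissible assignment of cost at most $4\,\opt(G)$.
\end{description}
\end{lemma}
\begin{proof}
We may discard implications of the form $a\le a$.
The instance is built from \emph{cells}.
A cell is a path $h_0,d_0,h_1,d_1,\dots,h_\ell,d_\ell$ of hospitals $h_j$ and doctors $d_j$.
We call $h_0$ its \emph{entrance} and $d_\ell$ its \emph{exit}.
The edge $(d_j,h_j)$ is the unique best edge of $d_j$ and the worst edge of $h_j$.
The edge $(d_j,h_{j+1})$ is the best edge of $h_{j+1}$.

A \emph{link} from a cell $z$ to another cell $z'$ is an edge between a doctor $d_j$ of $z$ and a
hospital $h_{j'}$ of $z'$, where $0<j,j'<\ell$.
The doctor is indifferent between the link and $(d_j,h_{j+1})$, and the hospital ranks the link second.
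We take $\ell$ to be the total number of links plus two, so that all links can be given distinct ends.

There are $K+1$ \emph{layers}.
Each layer has one cell, called a \emph{register}, for each variable and for each of the constants $0,1$.
Every register except those of $0$ gets the extra edge $(d_\ell,h_0)$.
From the registers of $1$, we remove the edge $(d_0,h_0)$.
For each implication $a\le b$, each layer has a link from its register of $a$ to its register of $b$.

For each variable, pair its output positions with its input positions.
Each pair gets a cell, called a \emph{wire}, with links to and from every register of that variable.
For a gate $(a,b;a',b')$, let $d_a,d_b$ be the exits of the wires at its input positions, and let
$h_{a'},h_{b'}$ be the entrances of the wires at its output positions.
Add the \emph{gate edges}
\[
(d_a,h_{a'}),\qquad(d_b,h_{a'}),\qquad(d_b,h_{b'}),
\]
where $h_{a'}$ prefers $d_a$ to $d_b$, and $d_b$ prefers $h_{a'}$ to $h_{b'}$.
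The resulting instance is restricted.
With respect to a matching, call a cell \emph{low} if it uses $(d_j,h_j)$ for all $0\le j\le\ell$, and
\emph{high} if it uses $(d_j,h_{j+1})$ for all $0\le j<\ell$.

\smallskip\noindent
\emph{Proof of (S1).}
Make each cell high or low according to whether its variable or constant is $1$ or $0$.
In each high register, also use $(d_\ell,h_0)$.
At a satisfied gate, use $(d_a,h_{a'})$ if $a=1$, use $(d_b,h_{a'})$ if $(a,b)=(0,1)$, and use
$(d_b,h_{b'})$ if $(a,b)=(1,1)$.
At a violated gate, delete the exits of the high input wires and the entrances of the high output wires.
At most $4k$ agents are deleted, and all the others are matched.

The doctors in low cells have their unique best edges, so a blocking edge must contain a doctor in a high cell.
An unused edge $(d_j,h_j)$ does not block, since it is the worst edge of a matched hospital.
By admissibility, a link from a high cell ends in a high cell, where the hospital has its best edge.
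The only remaining candidate is the unused gate edge of $d_b$ at a satisfied gate with $b=1$.
If $a=1$, then $h_{a'}$ has a better partner, and if $a=0$, then $d_b$ has a better partner.

\smallskip\noindent
\emph{Proof of (S2).}
Let $|X|=\opt(G)$, and let $\mu$ be a super-stable matching in $G-X$.
Call a cell \emph{damaged} if it contains an agent in $X$ or an end of a link in $\mu$.
If $d_j$ is matched by a link, then $h_{j+1}\in X$, because $(d_j,h_{j+1})$ would block otherwise.
So $\mu$ contains at most $|X|$ links, and each starts in a cell that meets $X$.
Hence at most $2|X|\le K$ cells are damaged, and some layer has no damaged cell.

Every undamaged cell is low or high.
Indeed, if $(d_j,h_j)\in\mu$ and $j<\ell$, then $(d_{j+1},h_{j+1})\in\mu$, since otherwise $h_{j+1}$ is unmatched
and this edge blocks.
If $(d_j,h_j)\notin\mu$ and $j<\ell$, then $(d_j,h_{j+1})\in\mu$, since otherwise $d_j$ is unmatched and this edge blocks.
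Moreover, if an undamaged high cell has the edge $(d_0,h_0)$, then its entrance must be matched to an exit.
In particular, undamaged registers of $0$ are low, and undamaged registers of $1$ are high.

A link from an undamaged high cell to an undamaged low cell would block $\mu$.
Therefore an undamaged layer defines an admissible assignment, and every undamaged wire agrees with it.
Consider a gate whose wires are all undamaged.
The exits of its low input wires are matched inside their cells, and those of its high input wires are not.
If $a=1$, then stability forces $(d_a,h_{a'})\in\mu$.
If $b=1$, then it forces $(d_b,h_{a'})\in\mu$ when $a=0$, and $(d_b,h_{b'})\in\mu$ when $a=1$.
An output wire is high exactly when its entrance is matched by a gate edge.
So the gate is satisfied.
Each wire belongs to at most two gates, and thus at most $4|X|$ gates are violated.
\end{proof}

We use the PCP theorem~\cite{ALMSS98,AS98} in the following form.
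There is a constant $0<\delta<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from
\emph{$\delta$-unsatisfiable} ones, in which every assignment falsifies at least a $\delta$ fraction of the clauses.
Here every clause has three distinct variables, and every variable occurs in some clause.

Fix such a formula with $s$ variables and $m\ge2$ clauses, and fix a positive integer $T$.
Let $\chi_u\in\mathbb{Z}^s$ be the unit vector of a variable $u$.
For a clause $C$, let $\sigma_C\in\{0,\pm1\}^s$ have the entry $1$ at its positive variables, $-1$ at its
negated variables, and $0$ elsewhere.
Let $n_C$ be the number of its negated variables.
Then $\xi\in\{0,1\}^s$ satisfies $C$ if and only if $\langle\xi,\sigma_C\rangle\ge1-n_C$.

Let $B_C$ be the set of the $27$ vectors in $\{0,\pm1\}^s$ supported on the variables of $C$.
Let $\Lambda$ be the set of the $729m$ triples $(C,x,y)$ with $x,y\in B_C$.
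Each $\lambda=((C_i,x_i,y_i))_{i\in[T]}\in\Lambda^T$ defines equally spaced points on a line:
\[
p_\lambda(j):=\sum_{i=1}^T\big(x_i+y_i+(j-i)(y_i-x_i)\big)\qquad(j=0,1,\dots,T+1).
\]
At the two ends, we set $p_\lambda(-1):=p_\lambda(0)$ and $p_\lambda(T+2):=p_\lambda(T+1)$.
Let $P\subseteq\mathbb{Z}^s$ be the set of all these points.
Call $f\colon P\to\mathbb{Z}$ \emph{proper} if
\begin{equation}\label{eq:proper}
0\le f(p+\chi_u)-f(p)\le1,\qquad f(p+\sigma_C)-f(p)\ge1-n_C
\end{equation}
for all $p,u,C$, each inequality being required whenever its two points lie in $P$.
Define
\[
\bend(f):=\sum_{\lambda\in\Lambda^T}\sum_{j=0}^{T+1}
\big|f(p_\lambda(j-1))-2f(p_\lambda(j))+f(p_\lambda(j+1))\big| .
\]

\begin{lemma}\label{lemma:gap}
If the formula is satisfiable, then some proper $f$ with $|f|\le12T^2$ has
$\bend(f)\le4\sqrt T\,|\Lambda|^T$.
If it is $\delta$-unsatisfiable, then every proper $f$ has $\bend(f)\ge\delta T|\Lambda|^T/729$.
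\end{lemma}
\begin{proof}
Let $\xi$ be a satisfying assignment, and define $f(p):=\langle\xi,p\rangle$.
This function is proper, and $|f|\le T(6+6T)\le12T^2$.
Since $f$ is linear, only the two ends of a line contribute to $\bend(f)$.
Each contributes $|\sum_i\langle\xi,y_i-x_i\rangle|$.
For a uniformly random $\lambda$, the $T$ summands are independent, with mean zero and variance at most four.
So each end contributes at most $2\sqrt T$ on average.

Now let the formula be $\delta$-unsatisfiable, and let $f$ be proper.
Fix $j\in[T]$ and all components of $\lambda$ except the $j$th.
Define
\[
p:=\sum_{i\ne j}\big(x_i+y_i+(j-i)(y_i-x_i)\big),\qquad v:=\sum_{i\ne j}(y_i-x_i).
\]
If the $j$th component is $(C,x,y)$, then the term of $(\lambda,j)$ in $\bend(f)$ is
\begin{equation}\label{eq:test}
|f(p-v+2x)-2f(p+x+y)+f(p+v+2y)| .
\end{equation}
Define $\varphi(z):=f(p+z)-f(p)$ and $\xi_u:=\varphi(\chi_u)$.
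The points $p$, $p+\chi_u$, and $p+\sigma_C$ all lie in $P$.
So $\xi\in\{0,1\}^s$ by \eqref{eq:proper}, and $\xi$ does not depend on the $j$th component.

Suppose that, for a clause $C$, \eqref{eq:test} vanishes for all $x,y\in B_C$.
Add the equations for $(x,y)$ and $(0,0)$, and subtract those for $(x,0)$ and $(0,y)$.
This gives $\varphi(x+y)=\varphi(x)+\varphi(y)$ for all $x,y\in B_C$.
Hence $\varphi(-\chi_u)=-\xi_u$ for the variables $u$ of $C$, and $\varphi(\sigma_C)=\langle\xi,\sigma_C\rangle$.
By \eqref{eq:proper}, $\xi$ satisfies $C$.

Since $\xi$ falsifies at least $\delta m$ clauses, \eqref{eq:test} is a positive integer for at least a
$\delta/729$ fraction of the triples in $\Lambda$.
Summing over the other components and over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lemma:sort}
In time $m^{O(T)}$, we can construct a plain system with at least $T|\Lambda|^T$ gates and the following properties.
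Every proper $f$ with $|f|\le12T^2$ yields an admissible assignment of cost at most $\bend(f)$.
Every admissible assignment of cost $k$ yields a proper $f$ with $\bend(f)\le2k$.
\end{lemma}
\begin{proof}
Let $M:=12T^2$.
For $p\in P$ and $-M<i\le M$, introduce a variable $z_{p,i}$ that stands for $f(p)\ge i$.
We read $z_{p,i}$ as $1$ for $i\le-M$, and as $0$ for $i>M$.
Add the implications $z_{p,i+1}\le z_{p,i}$.
Each inequality in \eqref{eq:proper} has the form $f(p')\ge f(p)+c$ with $|c|\le2$.
For it, add $z_{p,i}\le z_{p',i+c}$ for $-M\le i\le M$.
Implications between two constants are true, and we omit them.
The admissible values of these variables correspond exactly to the proper functions with $|f|\le M$.

For each $\lambda$ and each $j\in\{0,\dots,T+1\}$, add a network of gates that sorts $4M$ bits into
non-increasing order, for example the bubble sort network.
Its inputs are the $2M$ variables of $p_\lambda(j-1)$ and the $2M$ variables of $p_\lambda(j+1)$.
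Its outputs are the variables of $p_\lambda(j)$, each taken twice, in increasing order of $i$.
Each internal connection gets a new variable, which is an output once and an input once.
Every position $j$ on a line is used twice as an output.
By the convention at the ends, it is also used twice as an input.
So the system is plain.

Given $f$, assign to the internal variables the values computed from the inputs of their network.
A gate is then violated only if a prescribed output of the network at this gate differs from the computed one.
The computed and the prescribed outputs are both sorted.
They contain $2M+f(p_\lambda(j-1))+f(p_\lambda(j+1))$ ones and $2M+2f(p_\lambda(j))$ ones, respectively.
So the number of differences is the term of $(\lambda,j)$ in $\bend(f)$.
Conversely, a satisfied gate preserves the number of ones, and a violated gate changes it by at most two.
Thus, this term is at most twice the number of violated gates in the network.
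\end{proof}

\begin{theorem}\label{theorem:hardness}
The following statements hold even for restricted instances.
\begin{description}
\item[(H1)] For every constant $\rho\ge1$, it is NP-hard to distinguish, given $G$ and an integer $q$, between
$\opt(G)\le q$ and $\opt(G)>\rho q$.
\item[(H2)] For every constant $0<\varepsilon<1/2$, Minimum Deletion has no deterministic quasi-polynomial-time
$(\log n)^{1/2-\varepsilon}$-approximation algorithm, unless every problem in NP can be solved in
quasi-polynomial time.
\end{description}
\end{theorem}
\begin{proof}
Let $T$ be a perfect square, and apply Lemma~\ref{lemma:simulate} to the system of Lemma~\ref{lemma:sort}.
This takes time $m^{O(T)}$, so $\log n=O(T\log m)$.
Define $q:=16\sqrt T\,|\Lambda|^T$.
If the formula is satisfiable, then Lemmas~\ref{lemma:gap} and \ref{lemma:sort} and (S1) give $\opt(G)\le q$.
If it is $\delta$-unsatisfiable, then the same lemmas and (S2) give
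\[
\opt(G)\ge\min\Big\{\frac{T|\Lambda|^T}{2},\ \frac{\delta T|\Lambda|^T}{8\cdot729}\Big\}
>\frac{\delta\sqrt T}{10^5}\,q .
\]
A sufficiently large constant $T$ proves (H1).
For (H2), take $T=\lceil\log m\rceil^{2\lceil1/\varepsilon\rceil}$.
Then $n$ is quasi-polynomial in $m$.
Since $T^{\varepsilon}\ge\log^2m$, we have $(\log n)^{1/2-\varepsilon}=o(\sqrt T)$.
So the assumed algorithm would distinguish the two cases in time quasi-polynomial in $m$.
\end{proof}

Statement (H1), applied with $2\rho$ in place of $\rho$, gives the consequence for the problem of \cite{Kamiyama24}
mentioned in the introduction.
It is NP-hard to distinguish instances that can be repaired by deleting at most $q$ agents on each side
from those that cannot be repaired by deleting at most $\rho q$ agents on each side.

We close with a remark on complete lists.
In the instance of Lemma~\ref{lemma:simulate}, let each hospital append the missing doctors in any strict order, and let
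each doctor add the missing hospitals to its last indifference class.
The matching in the proof of (S1) covers all the remaining agents, so it stays super-stable.
In the proof of (S2), suppose that a hospital $h_j$ is matched by a new edge.
If $h_j$ is not the entrance of a register of $1$, then $d_j\in X$, since $(d_j,h_j)$ would block otherwise.
If it is such an entrance, then its cell meets $X$, since otherwise the cell is high and $(d_\ell,h_0)$ blocks.
So $\mu$ has at most $2|X|$ new edges.
Declaring the cells at their ends damaged changes only the constants in (S2).
Thus, (H1) also holds for complete lists with ties on one side and only at the ends of the lists.
Unless ${\rm P}={\rm NP}$, the factor $2$ stated for such lists in \cite[Proposition~6]{ML18}
therefore cannot hold for the objective studied here.

\end{document}
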